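# Near-Optimal Feature Selection for Dot-Product Kernel Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many input features an unsupervised method must keep in the worst case so that a retrained kernel classifier makes nearly the same predictions. The corpus has $d$ documents of unit length, and the kernel is a dot-product kernel with nonnegative coefficients and degree at most $D$.

We construct one random selection of $\tilde O(d/\epsilon)$ reweighted features, where $D$ enters only through logarithms. For each fixed kernel, training set, labeling, regularization parameter, and query in the span of the corpus, with high probability the regularized least squares prediction changes by at most $\epsilon$ times its natural scale. The same selection preserves the SVM objective within $1\pm\epsilon$. Both statements extend to Gaussian kernels, with polylogarithmic dependence on the inverse bandwidth.

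For arbitrary queries the answer is different: $\tilde\Theta(Dd/\epsilon^2)$ features are necessary and sufficient. No bound involves a condition number. For large $D$ the selection is shown to exist, but we do not give a polynomial-time implementation.

**Keywords:** Feature Selection, Kernel Methods, Regularized Least Squares Classification, Support Vector Machines, Discrepancy

## 1. INTRODUCTION

Dasgupta, Drineas, Harb, Josifovski and Mahoney [8] showed that feature selection can come with a worst-case guarantee on predictions. They sample $\tilde O(d/\epsilon^2)$ features without looking at the labels, retrain a Regularized Least Squares Classifier (RLSC), and bound the change in its value at a query. They pose the learning problem in a general Reproducing Kernel Hilbert Space (RKHS), but their theorem treats only the linear kernel. So do its successors [18, 19].

A nonlinear kernel raises a real difficulty. An error of $1\pm\gamma$ in the Gram matrix can grow to $(1\pm\gamma)^D$ in a kernel of degree $D$. Spectral sparsification [4], used as a black box, therefore calls for $O(D^2d/\epsilon^2)$ features. We ask how much of this cost is unavoidable. The answer turns on a distinction made in [8], between queries in the span of the corpus and queries with a novel component. For unit-length documents and dot-product kernels with nonnegative coefficients, our results are as follows.

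- For a query in the span, $\tilde O(d/\epsilon)$ features suffice. This covers every test document that is available, unlabeled, when the features are chosen, as well as unseen combinations of documents. The degree costs only logarithmic factors, and the dependence on $\epsilon$ improves on [8, 18] even for the linear kernel.
- The same number of features preserves the optimal value of regularized learning with any nonnegative convex loss. In particular it preserves the margin of a kernel SVM.
- For an arbitrary query, $\tilde O(Dd/\epsilon^2)$ features suffice.
- Both prediction bounds are optimal up to logarithmic factors, the first in its nontrivial range $\epsilon\ge 1/d$.

As in [8], the guarantees hold with high probability for each fixed learning problem and query. The selection itself depends only on the corpus, $D$ and $\epsilon$.

The main new tool is a de Finetti theorem for symmetric tensors of low rank (Lemma 7). We use it to show that, after $\tilde O(d)$ linear constraints are imposed on a change of metric, a kernel of degree $D$ responds to that change as if its degree were polylogarithmic.

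## 2. BACKGROUND AND RELATED WORK

### 2.1 Background

The corpus is an $n\times d$ matrix $A$ with unit columns $z_1,\dots,z_d$, where $d\ge2$. For $D\ge1$, let $\mathcal K_D$ be the set of kernels

$$\kappa(z^Tz')=\sum_{k=0}^D c_k\,(z^Tz')^k,\qquad c_k\ge0,\quad \sum_k c_k\le1 .$$

The last condition only fixes a scale.

A learning problem consists of a kernel, a training set $J\subseteq[d]$, labels $y\in\mathbb R^J$, and a parameter $\lambda\ge0$. Put $K=(\kappa(z_a^Tz_b))_{a,b\in J}$ and $M=K+\lambda I$. For RLSC we assume that $M$ is invertible, which is automatic when $\lambda>0$. The classifier and its scale are

$$f(q)=\sum_{a\in J}(M^{-1}y)_a\,\kappa(q^Tz_a),\qquad \|y\|_*=(y^TM^{-1}y)^{1/2}.$$

We have $|f(q)|\le\|y\|_*$ for unit $q$. When $\lambda=0$, $\|y\|_*$ is the RKHS norm of $f$.

For $\lambda>0$ and a convex loss $\mathcal L:\mathbb R^J\to[0,\infty]$, the regularized objective is

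$$\mathcal Z=\inf_x\ \mathcal L(Kx)+\lambda\,x^TKx .$$

This includes the soft-margin SVM. For the hard-margin SVM, $\mathcal Z$ is $\lambda$ divided by the squared margin.

A *selection of $r$ features* is a nonnegative diagonal matrix $S$ with at most $r$ nonzero entries. It replaces every inner product $z^Tz'$ by $z^TSz'$. We write $\tilde K,\tilde M,\tilde f,\tilde{\mathcal Z}$ for the resulting objects.

Throughout, $\ell=\log(3dD)$ and $\Lambda=\ell^5$. The symbols $C$, $c$ and $\lesssim$ refer to absolute constants, and $\tilde O$ hides powers of $\ell$. Unmarked matrix norms are spectral norms.

### 2.2 Related Work

For the linear kernel, Paul and Drineas [18] and Paul, Magdon-Ismail and Drineas [19] use [4] to select $O(d/\epsilon^2)$ features for RLSC and for the SVM margin. Ridge leverage scores replace $d$ by an effective dimension in related bounds [2, 6]. We do not pursue that refinement.

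Kernel sketches [1, 15, 24] build new features and train a linear model on them. In the same spirit, one can apply [8] to the monomials of a fixed kernel. This reads $\tilde O(Dd/\epsilon^2)$ input features but changes the model. Theorem 3 reaches that count with the kernel unchanged, and Theorem 4 shows that it is optimal for arbitrary queries.

Sparsifiers of size $\tilde O(d/\epsilon)$ that preserve each fixed quadratic form are known for graph Laplacians [7, 11], following the sketches of [3, 10]. The idea of controlling the first-order error for one test, and bounding the second-order error spectrally, comes from that work. Our random walk follows the partial coloring approach to sparsification [9, 11, 14, 20], including its use of linear constraints and of low eigenspaces.

Renner's exponential de Finetti theorem [21] approximates a marginal of a symmetric state by a mixture of nearly product states. The number of exceptional factors it needs is at least the local dimension, which here can be $d$. Lemma 7 needs polylogarithmically many, under a rank assumption. We also use ball carving [13] and an entropy version of the classical growth bounds for Hilbert functions [16].

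## 3. OUR MAIN ALGORITHM

Let the columns of $U\in\mathbb R^{n\times\rho}$, with $\rho\le d$, be an orthonormal basis of the span of the corpus. Let $U_i\in\mathbb R^\rho$ be its $i$-th row. We identify the span with $\mathbb R^\rho$. The weights $S=\mathrm{diag}(s)$ induce on it the metric

$$B=U^TSU=\sum_i s_iU_iU_i^T .$$

Call $B$ *admissible* if it is positive definite and $z_a^TBz_a=1$ for all $a$. For such $B$, let $\mathcal E_B$ be the space of symmetric matrices that Lemma 10 assigns to the vectors $B^{1/2}z_a$. It has codimension $O(d\ell^2)$. The properties required of it are semialgebraic, so it can be chosen measurably.

The algorithm moves the weights by small unbiased steps, always changing the metric in a direction allowed by $\mathcal E_B$.

> **Input:** $A$, $D$ and $r$. **Output:** a selection of at most $r$ features.
>
> Set $s=(1,\dots,1)$ and $\delta=c\,(nD\Lambda)^{-3}$. While $s$ has $m>r$ nonzero entries, run the following *phase*.
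>
> 1. Set $s^\circ=s$ and $I=\{i: s_i^\circ>0,\ s_i^\circ\|U_i\|^2\le 3d/m\}$. Maintain $x\in[-1,1]^I$, initially $0$, with $s_i=s_i^\circ(1+x_i)$. Call $i\in I$ *free* if $|x_i|<1$. Define $X(b)=\sum_{i\in I} b_is_i^\circ U_iU_i^T$.
> 2. While more than $m/8$ coordinates are free:
>    - Let $\mathcal U$ be the space of vectors $b$, supported on the free coordinates, such that $\sum_i b_i=0$, $B^{-1/2}X(b)B^{-1/2}\in\mathcal E_B$, and $b$ is orthogonal to the top $\lfloor m/32\rfloor$ right singular vectors of the map $X$ (in Frobenius norm).
>    - Draw $b$ uniformly from the unit sphere of $\mathcal U$. Take the largest $\delta'\le\delta$ with both $x\pm\delta'b\in[-1,1]^I$, and move to $x+\delta'b$.
>
> Abort, returning $S=0$, if a safeguard of Section 5.5 is violated.

**Figure 1: The Kernel Walk Algorithm.**

When $D\le\ell^5$, the space $\mathcal E_B$ is defined by $d$ explicit equations, and the algorithm consists of polynomially many steps of linear algebra. For larger $D$ we prove only that $\mathcal E_B$ exists.

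## 4. OUR MAIN THEOREMS

In this section $\epsilon\in(0,1/2]$. The learning problem and the query are arbitrary, but they are fixed independently of the algorithm's random choices.

**THEOREM 1.** *Run the Kernel Walk Algorithm with $r=\lceil Cd\,\ell^{13}/\epsilon\rceil$, and fix a learning problem with $\kappa\in\mathcal K_D$. Each of the following holds with probability at least $1-d^{-10}$.*

- *For a fixed unit query $q$ in the span of the corpus, renormalized after selection to $\tilde q=q/\sqrt{q^TSq}$,*
$$|\tilde f(\tilde q)-f(q)|\le\epsilon\,\|y\|_* .$$
- *For $\lambda>0$ and a fixed convex loss for which $\mathcal Z$ is finite and attained,*
$$|\tilde{\mathcal Z}-\mathcal Z|\le\epsilon\,\mathcal Z .$$

If $q$ is a document of the corpus, then $\tilde q=q$. For the linear kernel, with $A$ of full rank, $J=[d]$ and $q=A\alpha$, the first bound is at most $\epsilon\,\mathrm{cond}(A)\|\alpha\|\|y\|$. Up to a constant, this is the in-span term of Theorem 1 of [8], obtained there with $\tilde O(d/\epsilon^2)$ features.

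The weak dependence on $D$ lets us treat Gaussian kernels, even without regularization.

**COROLLARY 2.** *With $D=\lceil C(dt_0+d^3)/\epsilon\rceil$, Theorem 1 also holds for every kernel $\exp(-t\|z-z'\|^2/2)$ with $0<t\le t_0$.*

A query outside the span is evaluated without renormalization.

**THEOREM 3.** *Run the algorithm with $r=\lceil CDd\,\ell^{13}/\epsilon^2\rceil$. Fix a learning problem with $\kappa\in\mathcal K_D$ and any unit $q\in\mathbb R^n$. With probability at least $0.98$,*
$$|\tilde f(q)-f(q)|\le\epsilon\|y\|_* .$$

The last theorem shows that the gap between Theorems 1 and 3 is real.

**THEOREM 4.** *Consider random selections of at most $r$ features that do not depend on the training set, the labels or the query. Suppose that, on every corpus, the prediction bound below holds with probability at least $0.9$ for each fixed problem and query.*

- *The prediction bound of Theorem 1 requires $r=\Omega(\min\{d/\epsilon,d^2\})$, already for the linear kernel.*
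- *For $\epsilon\le1/48$, the bound of Theorem 3 requires $r=\Omega(Dd/\epsilon^2)$. This holds even if $\tilde f$ is replaced by any rule that knows the corpus and the problem but reads only the selected features of $q$.*

The cap at $d^2$ is necessary. By Carathéodory's theorem, $d(d+1)/2$ reweighted features reproduce the metric on the span exactly.

## 5. PROOF OF OUR MAIN THEOREMS

Sections 5.1–5.4 construct $\mathcal E_B$. In them, $z_1,\dots,z_d$ are arbitrary unit vectors in $\mathbb R^\rho$, with $\rho\le d$. Section 5.5 analyzes the walk, and Sections 5.6–5.8 prove the upper bounds. Theorem 4 is proved in Section 6.

### 5.1 The tensor formalism

Let $V_k$ be the complex span of $z_1^{\otimes k},\dots,z_d^{\otimes k}$, so that $\dim V_k\le d$. For $\psi=\sum_a x_az_a^{\otimes k}$,

$$\langle\psi,B^{\otimes k}\psi\rangle=\sum_{a,b}\bar x_ax_b\,(z_a^TBz_b)^k. \tag{1}$$

A *state on $V_h$* is a positive semidefinite operator $\sigma$ of trace one supported on $V_h$. Its partial trace down to $j$ factors, written $\sigma^{(j)}$, is a state on $V_j$.

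For unit $u,v\in\mathbb C^\rho$ put $P_u=I-uu^*$ and $\theta(u,v)=\|P_u-P_v\|=(1-|u^*v|^2)^{1/2}$. Define

$$Q_{u,s}(\sigma)=\operatorname{tr}\sigma\,(I+sP_u)^{\otimes h}.$$

This is an exponential moment of the number of tensor factors orthogonal to $u$.

**LEMMA 5.** *Let $\sigma,\sigma'$ be positive semidefinite operators on $(\mathbb C^\rho)^{\otimes h}$, and let $\theta=\theta(u,v)$. Then:*

1. $Q_{u,s}(\sigma^{(j)})\le Q_{u,s}(\sigma)$;
2. $Q_{v,1/4}(\sigma)\le e^{h\theta^2/2}\,Q_{u,1/2}(\sigma)$;
3. $\operatorname{tr}(\sigma\sigma')\le e^{-h\theta^2/10}\,Q_{u,1/4}(\sigma)\,Q_{v,1/4}(\sigma')$.

*Proof.* Part 1 follows from $I\preceq I+sP_u$.

For part 2, we have $\|P_vx\|\le\|P_ux\|+\theta\|x\|$, so $P_v\preceq2P_u+2\theta^2I$. Hence $I+P_v/4\preceq(1+\theta^2/2)(I+P_u/2)$. Now take tensor powers.

For part 3, let $G_u=(I+P_u/4)^{-1}=I-P_u/5$. Then
$$\operatorname{tr}(\sigma\sigma')\le\|G_u^{1/2}G_v^{1/2}\|^{2h}\,Q_{u,1/4}(\sigma)\,Q_{v,1/4}(\sigma').$$
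The arithmetic–geometric mean inequality [5] gives $\|G_u^{1/2}G_v^{1/2}\|\le\frac12\|G_u+G_v\|$. This is at most $1-\theta^2/20$, because $P_u+P_v\succeq(1-|u^*v|)I\succeq\frac{\theta^2}{2}I$. ∎

### 5.2 A de Finetti theorem for tensors of low rank

In this subsection Gaussians are complex and circularly symmetric, and "variance $t$" means covariance $tI$. For a polynomial $g$ on $\mathbb C^\rho$, let $\|g\|^2=\mathbf E|g(\eta)|^2$, where $\eta$ has variance $1$. We use three standard facts.

- By Wick's formula, the expectation of a polynomial in jointly Gaussian vectors $X_i$, times the conjugate of a polynomial in vectors $Y_j$, depends only on the covariances $\mathbf E X_iY_j^*$.
- Homogeneous polynomials of different degrees are orthogonal. A symmetric tensor $\phi$ of order $h$, read as a polynomial, satisfies $\mathbf E|\phi(x)|^2=h!\,\langle\phi,\Sigma^{\otimes h}\phi\rangle$, where $\Sigma=\mathbf E\,\bar xx^T$.
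- If $x$ has variance $t$, then for every point $c$,
$$|g(c)|^2\le e^{\|c\|^2/t}\,\mathbf E|g(x)|^2. \tag{2}$$

**LEMMA 6.** *If $g$ lies in a translation-invariant space of polynomials of dimension at most $N$, then some $c\in\mathbb C^\rho$ satisfies*
$$|g(c)|^2e^{-\|c\|^2}\ge\|g\|^2/\Gamma,\qquad \Gamma=(4N)^{\log_2(2d)} .$$

*Proof.* Assume $\|g\|=1$, and put $m_p=(\mathbf E|g(\eta/\sqrt p)|^{2p})^{1/p}$, so that $m_1=1$.

Let $F=g^p$, and let $a,a',b,b'$ be independent of variance $1/(2p)$. The integral operator with kernel $F(a+b)$ has rank at most $N^p$. Its squared singular values sum to $\mathbf E|F(a+b)|^2=m_p^p$. Their squares sum to
$$\mathbf E\,F(a+b)F(a'+b')\overline{F(a'+b)F(a+b')}=\mathbf E|F(a)|^4=m_{2p}^{2p},$$
since all four covariances in Wick's formula equal that of $a$. Cauchy–Schwarz now gives $m_{2p}\ge m_p/\sqrt N$.

Take $p=2^i\in[d,2d)$, and let $m_\infty=\max_c|g(c)|^2e^{-\|c\|^2}$, which is at most $1$ by (2). Then
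$$m_p^p=(p/\pi)^\rho\int\big(|g(x)|^2e^{-\|x\|^2}\big)^p\,dx\le p^\rho\,m_\infty^{p-1}.$$
Since $\rho\le p$ and $p\ge2$, it follows that $m_\infty^{1/2}\ge m_p/p\ge(4N)^{-i/2}$. ∎

Fix $L=C\ell^2$ with $C$ large. Call a state $\sigma$ *local*, with *center* $u$, if $Q_{u,1/2}(\sigma)\le e^L$.

**LEMMA 7.** *Let $k\le D$ and $1\le H\le\lfloor(k+1)/3\rfloor$, and let $\psi\in V_k$ be a unit vector. Then $(\psi\psi^*)^{(H)}$ is a mixture of local states on $V_H$, of total mass at most one, plus a positive semidefinite remainder of trace at most $D^{-4}$.*

*Proof.* By Lemma 5(1), it suffices to treat $H=h:=\lfloor(k+1)/3\rfloor$. Read as polynomials, $V_0\oplus\dots\oplus V_k$ is translation invariant and has dimension at most $N=(k+1)d$. Let $(e_i)$ be an orthonormal basis of this space, and put $\chi=\sum_i|e_i|^2$.

*Step 1: a product bound.* Let $F=\psi/\sqrt{3^kk!}$ and $F_\xi=F(\xi+\cdot)$. Translation invariance gives an expansion
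$$F(a+b+\eta)=\sum_{i,j}e_i(a)e_j(b)F_{ij}(\eta),\qquad\sum_{i,j}\|F_{ij}\|^2=1 .$$
Hence $\|F_{a+b}\|^2\le\chi(a)\chi(b)$ for all $a,b$.

Let $\beta,\beta'$ be independent of variance $1/2$, and define
$$w(\xi)=\mathbf E_\beta\,\chi(\xi/2+\beta)\,\chi(\xi/2-\beta).$$
If $\xi$ has variance $2$, then $\xi/2\pm\beta$ are independent of variance $1$. Thus $\mathbf Ew(\xi)\le N^2$.

Fix $\xi$ and put $g=F_\xi$. Let $\zeta=\beta+\beta'$, and split $\xi\pm\zeta=(\xi/2\pm\beta)+(\xi/2\pm\beta')$. The product bound gives $\mathbf E_\zeta\|F_{\xi+\zeta}\|^2\|F_{\xi-\zeta}\|^2\le w(\xi)^2$. Equivalently,
$$\mathbf E\,|g(\eta+\zeta)\,g(\eta'-\zeta)|^2\le w(\xi)^2, \tag{3}$$
where $\eta,\eta',\zeta$ are independent of variance $1$.

*Step 2: finding a center.* Put $Y=\eta'-\zeta$, which has variance $2$. Then $\eta+\zeta=X-Y/2$, where $X$ is independent of $Y$ and has variance $3/2$. Take $c$ from Lemma 6. Applying (2) to (3) in the variable $Y$ gives
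$$|g(c)|^2\,\mathbf E|g(X-c/2)|^2\le e^{\|c\|^2/2}\,w(\xi)^2 .$$

Write $c=\|c\|\hat c$ with $\hat c$ a unit vector, and write $X=X'+\tau\hat c$. Here $\tau$ is a scalar of variance $1/2$, and $X'$ is independent of $\tau$, with variance $1$ along $\hat c$ and $3/2$ orthogonal to it. Applying (2) in $\tau$, at the point $\|c\|/2$, gives
$$\mathbf E|g(X')|^2\le e^{\|c\|^2/2}\,\mathbf E|g(X-c/2)|^2 .$$
Together with Lemma 6, the last two inequalities yield
$$\|g\|^2\ \mathbf E|g(X')|^2\le\Gamma\,w(\xi)^2. \tag{4}$$

*Step 3: the mixture.* Let $\phi_\xi\in V_h$ be $\sqrt{h!}$ times the degree-$h$ part of $g$, and let $u$ be the complex conjugate of $\hat c$. Then $\|\phi_\xi\|\le\|g\|$ and $Q_{u,1/2}(\phi_\xi\phi_\xi^*)\le\mathbf E|g(X')|^2$.

The degree-$h$ part of $g$ is $\binom kh\psi(\xi^{\otimes(k-h)},\cdot)/\sqrt{3^kk!}$. For $\xi$ of variance $2$, this gives
$$\mathbf E\,\phi_\xi\phi_\xi^*=\tbinom kh\,2^{k-h}\,3^{-k}\,(\psi\psi^*)^{(h)} .$$
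The scalar on the right is the largest probability of a Binomial$(k,1/3)$ variable, so it is at least $1/(k+1)$.

Let $\gamma=1/((k+1)N^2D^4)$. The values of $\xi$ with $\|\phi_\xi\|^2\le\gamma w(\xi)$ contribute trace at most $D^{-4}$ to $(\psi\psi^*)^{(h)}$. For every other $\xi$, (4) shows that the state $\phi_\xi\phi_\xi^*/\|\phi_\xi\|^2$ has $Q_{u,1/2}\le\Gamma/\gamma^2\le e^L$. ∎

### 5.3 Local states use few directions

**LEMMA 8.** *Let $\sigma$ be a state on $V_H$, and let $1\le j\le H/\ell$ and $0<\tau\le1/d$. Suppose that $\sigma^{(1)}$ has exactly $t_1$ eigenvalues of size at least $\tau$, and that $\sigma^{(j)}$ has exactly $t_j$ eigenvalues of size at least $\tau/d^2$. Then $t_1\le e^3t_j$.*

*Proof.* Let $\Pi$ project onto the $t_1$ leading eigenvectors of $\sigma^{(1)}$, and put $G=(t_1\sigma^{(1)})^{-1/2}\Pi$. Conjugate $\sigma$ by $G$ on the first factor only. The result $\sigma'$ has trace one, and it is invariant under permutations of the other factors.

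Let $h_i$ be the von Neumann entropy of the first $i$ factors of $\sigma'$. Then $h_1=\log t_1$. Strong subadditivity [12] and the invariance give $h_{i+1}+h_{i-1}\le2h_i$ for $2\le i<H$. Since $h_H\ge0$ and $\log t_1\le\ell$, concavity yields
$$h_j\ge\Big(1-\frac{j-1}{H-1}\Big)\log t_1\ge\log t_1-1 .$$

Let $W$ be the span of the $t_j$ leading eigenvectors of $\sigma^{(j)}$. The mass of $\sigma^{(j)}$ outside $W$ is at most $\tau/d$, and $\|G\|^2\le1/\tau$. So the marginal of $\sigma'$ on the first $j$ factors has mass at most $1/d$ outside $(G\otimes I)W$. This marginal has rank at most $d$. Therefore
$$h_j\le\log t_j+\log2+(\log d)/d\le\log t_j+2 .\qquad∎$$

**LEMMA 9.** *Let $8\ell^5<H\le D$. There are at most $d$ pairs $(v,T)$, each a unit vector and a subspace of $\mathbb C^\rho$, with $\sum\dim T\lesssim d\ell$ and with the following property. For every local state $\sigma$ on $V_H$, some pair satisfies*
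$$Q_{v,1/4}(\sigma)\le e^{L'},\qquad\operatorname{tr}\big(\sigma^{(1)}\Pi_{T^\perp}\big)\le D^{-4}, \tag{5}$$
*where $L'=C\ell^5$.*

*Proof.* Put $j=\lfloor H/\ell\rfloor$, $\tau=1/(2dD^4)$ and $\Theta^2=30L/j$.

*Packing.* Call two states *separated* if $\operatorname{tr}(\sigma^{(j)}\sigma'^{(j)})\le e^{-L}$. By Lemma 5, local states whose centers are at $\theta$-distance at least $\Theta$ are separated. For pairwise separated states, the counts $t_j$ of Lemma 8 satisfy
$$\textstyle\sum t_j\le d. \tag{6}$$
Indeed, counted eigenvectors of different states have squared inner product at most $e^{-L}d^4/\tau^2<d^{-2}$. Any $d+1$ counted eigenvectors would then have a strictly diagonally dominant Gram matrix, which is impossible in $V_j$.

Each $t_j$ is at least one. So a maximal set $\mathcal N$ of centers with pairwise distances at least $\Theta$ has at most $d$ points.

*Clustering.* We partition $\mathcal N$ in rounds. Within a round, pick an available point $v$. Find the least $i\ge0$ such that the ball of radius $3\Theta(i+1)$ about $v$ contains at most twice as many available points as the ball of radius $3\Theta i$. Then $i\le\log_2d$. The available points of the smaller ball form a cluster with *root* $v$. The other available points of the larger ball are postponed to the next round. Repeat until no point is available.

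Each round clusters at least half of its points, so there are at most $1+\log_2d$ rounds. Clusters of the same round are more than $3\Theta$ apart.

Attach a local state to a cluster if it has a center within $\Theta$ of that cluster. Every local state is attached to some cluster. Its center $u$ and the root $v$ satisfy $H\theta(u,v)^2\lesssim H\Theta^2\ell^2\lesssim\ell^5$. Lemma 5(2) then gives the first bound in (5).

*Subspaces.* For each cluster, let $\bar\sigma$ maximize $\log\det(\bar\sigma^{(1)}+\tau I)$ over the compact convex hull of its attached states. Let $T$ be spanned by the eigenvectors of $\bar\sigma^{(1)}$ with eigenvalue at least $\tau$. By first-order optimality, every attached $\sigma$ satisfies
$$\operatorname{tr}\big[(\bar\sigma^{(1)}+\tau I)^{-1}\sigma^{(1)}\big]\le\operatorname{tr}\big[(\bar\sigma^{(1)}+\tau I)^{-1}\bar\sigma^{(1)}\big]\le d .$$
Hence $\operatorname{tr}(\sigma^{(1)}\Pi_{T^\perp})\le2\tau d=D^{-4}$.

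By bilinearity, the states $\bar\sigma$ of one round are pairwise separated. Lemma 8 and (6) give $\sum\dim T\le e^3d$ in each round. ∎

### 5.4 Perturbations to which the degree is irrelevant

Let $\mathcal E$ be a space of real symmetric matrices. A function $Y$ from a neighborhood of $0$ in $\mathcal E$ to a normed space is *tame* if, whenever $\|E\|\le c(D\Lambda)^{-3}$,
$$Y(E)=Y(0)+Y_1(E)+Y_2(E),\qquad\|Y_1(E)\|\lesssim\Lambda\|E\|,\qquad\|Y_2(E)\|\lesssim\Lambda^2\|E\|^2,$$
with $Y_1$ linear. A function of tame quantities is tame if its first two derivatives are bounded by absolute constants.

**LEMMA 10.** *There is a space $\mathcal E$ of codimension $O(d\ell^2)$, on which $z_a^TEz_a=0$ for all $a$, such that the following are tame for every $k\le D$:*

1. *the compression of $(I+E)^{\otimes k}$ to $V_k$;*
2. *$\langle q_E^{\otimes k},\psi\rangle$, for all unit $q\in\mathbb R^\rho$ and unit $\psi\in V_k$, where $q_E=(I+E)q/\sqrt{1+q^TEq}$.*

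*Proof.* Apply Lemma 9 to every power of two $H\in(8\ell^5,D]$. Besides $z_a^TEz_a=0$, impose for each resulting pair the conditions
$$v^*Ev=0,\qquad v^TEv=0,\qquad Ev\perp T. \tag{7}$$
These are $O(d\ell^2)$ real linear conditions.

In both parts, the terms of order $i\in\{1,2\}$ in $E$ are $O(k^i\|E\|^i)$. All higher terms together are $O(k^3\|E\|^3)=O(\|E\|^2)$. This settles the case $k\le64\ell^5$.

For larger $k$, let $H$ be the largest power of two not exceeding $\lfloor(k+1)/3\rfloor$, so that $H>k/8$. Put $\mu=L'/H$. Then $1/D\le\mu\lesssim\Lambda/k\le1$.

Let $\sigma$ be a local state on $V_H$, with its pair $(v,T)$. The first bound in (5) says that the number $N_v$ of factors orthogonal to $v$ satisfies $\operatorname{tr}\sigma(5/4)^{N_v}\le e^{L'}$. So $\operatorname{tr}\sigma N_v^2\lesssim L'^2$, and by symmetry
$$\operatorname{tr}\sigma^{(1)}P_v\lesssim\mu,\qquad\operatorname{tr}\sigma^{(2)}(P_v\otimes P_v)\lesssim\mu^2. \tag{8}$$

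*Part 1.* By (7), $E=P_vEP_v+(Ev)v^*+v(Ev)^*$. Expand $\operatorname{tr}\sigma^{(i)}E^{\otimes i}$ accordingly, for $i=1,2$. By Cauchy–Schwarz, (5) and $Ev\perp T$, every term containing $Ev$ is at most $D^{-2}\|E\|^i$ in absolute value. By (8), the remaining term is $O(\mu^i\|E\|^i)$.

Averaging over the mixture of Lemma 7 gives
$$|\langle\psi,(E^{\otimes i}\otimes I)\psi\rangle|\lesssim\mu^i\|E\|^i$$
for every unit $\psi\in V_k$. The term of order $i$ in the compression is Hermitian, and its quadratic form is $\binom ki$ times the one just bounded. Its norm is therefore $O(\Lambda^i\|E\|^i)$.

*Part 2.* Put $e=q^TEq$ and $w=Eq-\frac e2q$. Then $\|w\|\le\|E\|$ and
$$q_E=q+w-\tfrac e2w+\tfrac{e^2}8q+O(\|E\|^3).$$
Let $\psi_i=\langle w^{\otimes i}\otimes q^{\otimes(k-i)},\psi\rangle$. The first-order term of $\langle q_E^{\otimes k},\psi\rangle$ is $k\psi_1$. The second-order term is $\binom k2\psi_2-\frac{ke}2\psi_1+\frac{ke^2}8\psi_0$. So it suffices to show
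$$|\psi_1|\lesssim\mu\|E\|,\qquad|\psi_2|\lesssim\mu^2\|E\|^2,\qquad e^2|\psi_0|\lesssim\mu\|E\|^2. \tag{9}$$

Let $X_i=w^{\otimes i}\otimes q^{\otimes(H-i)}$. Then $|\psi_i|^2\le\langle X_i,(\psi\psi^*)^{(H)}X_i\rangle$. By Lemma 7, it is enough to prove (9) with $\langle X_i,\sigma X_i\rangle^{1/2}$ in place of $|\psi_i|$. Let $\theta=\theta(q,v)$.

Suppose first that $\theta^2\ge100\mu$. Lemma 5(1) and 5(3) give
$$\langle X_i,\sigma X_i\rangle\le\|E\|^{2i}\,e^{L'-(H-2)\theta^2/10}\le\|E\|^{2i}D^{-4},$$
and (9) follows.

Otherwise, choose the phase of $v$ so that $v^*q\ge0$. This does not affect (7). Put $\Delta=q-v$, so that $\|\Delta\|^2\le2\theta^2\lesssim\mu$. Since $v^*Ev=0$, we have $|e|\lesssim\sqrt\mu\,\|E\|$. This proves the third bound in (9).

Write $w=Ev+\nu$, where $\nu=E\Delta-\frac e2q$. Then $\|\nu\|\lesssim\sqrt\mu\,\|E\|$. The component of $\nu$ along $v$ is smaller still. Since $q$ is real, the conjugate of $v^TEv=0$ reads $(q-\bar\Delta)^TE(q-\bar\Delta)=0$. This gives $v^*Eq=\frac e2-\frac12\bar\Delta^TE\bar\Delta$, and hence
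$$|v^*\nu|=\big|v^*Eq-\tfrac e2\,v^*q\big|\lesssim\mu\|E\| .$$
Consequently
$$ww^*\preceq C\|E\|^2\big(\Pi_{T^\perp}+\mu^2I+\mu P_v\big).$$
By (5) and (8), for $i=1,2$,
$$\langle X_i,\sigma X_i\rangle\le\operatorname{tr}\sigma^{(i)}(ww^*)^{\otimes i}\lesssim(\mu\|E\|)^{2i}.$$
This completes the proof of (9). ∎

### 5.5 Analysis of the walk

A phase has *index* $p\ge0$ if $r(8/7)^p<m\le r(8/7)^{p+1}$. The algorithm aborts if either of the following safeguards fails.

- A phase of index $p$ takes at most $C(\ell+p)\,m/\delta^2$ steps.
- For every $k\le D$, the compression $Y_k$ of $B^{\otimes k}$ to $V_k$ satisfies $\|Y_k-I\|\le1/2$.

The case $k=1$ of the second safeguard says that $\|B-I\|\le1/2$. By Lemma 10, $B$ stays admissible.

Call a real function $F$ of admissible matrices *stable* if, for every admissible $B$, the map $E\mapsto F(B^{1/2}(I+E)B^{1/2})$ is tame on $\mathcal E_B$.

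We use two standard bounds for Hermitian matrices of order at most $d$.

- For independent real standard Gaussians $g_i$, we have $\mathbf E\|\sum_i g_iA_i\|^2\lesssim\log(2d)\,\|\sum_iA_i^2\|$ [23].
- Suppose that a martingale has increments of norm at most $R$ and predictable quadratic variation of norm at most $V$. Then its largest deviation exceeds $C(\sqrt{Vx}+Rx)$ with probability at most $2de^{-x}$. This is Freedman's inequality [22].

**LEMMA 11.** *Let $0<\omega\le1$ and $r\ge Cd\,\ell^{13}/\omega$. For each stable $F$, with probability at least $1-e^{-15\ell}$, the algorithm does not abort and $|F(B)-F(I)|\le\omega$. Moreover, for every $q\in\mathbb R^n$, the weights at the moment the walk stops satisfy*
$$\mathbf E\,\|U^T(S-I)q\|^2\le\omega\|q\|^2/200. \tag{10}$$

*Proof.* The step length $\delta'$ is an even function of $b$, so $s$ is a nonnegative martingale.

*Progress.* At the start of a phase, $\sum_is_i^\circ\|U_i\|^2=\operatorname{tr}B\le3d/2$. Thus $|I|\ge m/2$. At its end, at most $m/8$ coordinates are free and $\sum_i x_i=0$. So at least $m/8$ coordinates equal $-1$, and the support has shrunk to at most $7m/8$. In particular, each index $p$ occurs at most once.

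Condition on $b$ up to sign. A full step increases $\|x\|^2$ by $\delta^2$ in expectation. A shortened step freezes a coordinate with probability at least $1/2$. From any position, the phase therefore ends within $3m/\delta^2$ steps in expectation. By repeated use of Markov's inequality, the first safeguard fails at index $p$ with probability at most $e^{-20\ell-p}$.

*One step.* Counting constraints gives $\dim\mathcal U\ge m/16$. The squared singular values of $X$ sum to at most $(3d/m)(3d/2)$. Hence $\|X(b)\|_F\le12d/m$ for unit $b\in\mathcal U$.

Also $\|\sum_{i\in I}(s_i^\circ U_iU_i^T)^2\|\lesssim d/m$. By Jensen's inequality, projecting a standard Gaussian vector $g$ onto $\mathcal U$ does not increase $\mathbf E\|X(g)\|^2$. So $\mathbf E\|X(b)\|^2\lesssim\ell d/m^2$.

The step replaces $B$ by $B^{1/2}(I+E)B^{1/2}$, where $E=\delta'B^{-1/2}X(b)B^{-1/2}\in\mathcal E_B$. Conditionally on the past,
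$$\|E\|\lesssim\frac{\delta d}{m},\qquad\mathbf E\|E\|^2\lesssim\frac{\delta^2\ell d}{m^2}. \tag{11}$$
By the first safeguard, the second bound sums over the entire walk to $O(\ell^2d/r)$.

*The second safeguard.* Apply Lemma 10(1) to the vectors $B^{1/2}z_a$, and use $\|Y_k\|\le3/2$. The increment of $Y_k$ is a mean-zero term of norm $O(\Lambda\|E\|)$ plus a term of norm $O(\Lambda^2\|E\|^2)$. So its total drift and its predictable quadratic variation are both $O(\Lambda^2\ell^2d/r)$. By the choice of $r$, this is at most $c/\ell$. Freedman's inequality with $x=20\ell$, and a union bound over $k$, show that the safeguard fails with probability at most $2dDe^{-20\ell}$.

*A stable function.* The total drift of $F$ is likewise $O(\Lambda^2\ell^2d/r)$. The linear part of one increment is $\delta'$ times a linear functional of $b$. By the bound on $\|X(b)\|_F$, this functional has norm $O(\Lambda d/m)$ on $\mathcal U$.

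Since $b$ is uniform on the sphere of a space of dimension at least $m/16$, the linear part has second moment $O(\delta^2\Lambda^2d^2/m^3)$. By the choice of $\delta$, the second moment of the remainder obeys the same bound. The predictable quadratic variation is therefore $O(\ell\Lambda^2d^2/r^2)$. Freedman's inequality gives, except with probability $2e^{-20\ell}$,
$$|F(B)-F(I)|\lesssim\frac{\Lambda^2\ell^2d}{r}+\frac{\Lambda\ell d}{r}.$$
This is at most $\omega$ when $C$ is large. The failure probabilities above sum to at most $e^{-15\ell}$.

*The bound (10).* The covariance of $b$ is at most $(16/m)I$. So an increment of the martingale $U^TSq$ has second moment at most
$$\frac{16\delta^2}m\sum_{i\in I}(s_i^\circ)^2q_i^2\|U_i\|^2\le\frac{48\,\delta^2d}{m^2}\sum_is_i^\circ q_i^2 .$$
Given its starting point, a phase thus contributes $O(d/m)\sum_is_i^\circ q_i^2$ in expectation. By optional stopping, the phase of index $p$ contributes $O((7/8)^pd/r)\,\|q\|^2$. Summing over $p$ proves (10). ∎

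### 5.6 Proof of Theorem 1

Let $M(B)$ be the matrix $M$ computed from the vectors $B^{1/2}z_a$. By (1), its null space does not depend on $B$. If it is singular, we work on its range. For $q$ in the span, let $\kappa_q(B)$ be the vector with entries $\kappa(q^TBz_a/\sqrt{q^TBq})$, for $a\in J$.

We claim that, for fixed nonzero $x,y$ in the range, the following functions are stable:
$$F_1=\log x^TM(B)x,\qquad F_2=\log y^TM(B)^{-1}y,\qquad F_3=\frac{\kappa_q(B)^TM(B)^{-1}y}{(y^TM(B)^{-1}y)^{1/2}} .$$

Fix $B$, and put $B'=B^{1/2}(I+E)B^{1/2}$ and $W=M(B)^{-1/2}$. For a vector $\alpha$ with $\alpha^TM(B)\alpha=1$, let $\psi_k=\sum_a\alpha_a(B^{1/2}z_a)^{\otimes k}$. Then $\sum_kc_k\|\psi_k\|^2\le1$, and hence $\sum_kc_k\|\psi_k\|\le1$. Writing $\hat q$ for the unit vector along $B^{1/2}q$, we have
$$\alpha^TM(B')\alpha=\lambda\|\alpha\|^2+\sum_kc_k\langle\psi_k,(I+E)^{\otimes k}\psi_k\rangle,\qquad \alpha^T\kappa_q(B')=\sum_kc_k\langle\hat q_E^{\otimes k},\psi_k\rangle .$$

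By Lemma 10, both $WM(B')W$ and $W\kappa_q(B')$ are tame. At $E=0$, the first is the identity and the second has norm at most one. Up to additive constants, each $F_i(B')$ is a function of these two quantities with bounded first and second derivatives. This proves the claim, and it also shows that $|F_3|\le1$.

Apply Lemma 11 with $\omega=\epsilon/4$. We have $\tilde f(\tilde q)=F_3(B)e^{F_2(B)/2}$ and $f(q)=F_3(I)\|y\|_*$. Therefore
$$|\tilde f(\tilde q)-f(q)|\le(\omega+e^{\omega/2}-1)\,\|y\|_*\le\epsilon\|y\|_* .$$

For the second statement, let $x$ attain $\mathcal Z$, and put $u_0=Kx$. We use $F_1$ and $F_2$ for the matrix $K$, that is, with the ridge term omitted. With the required probability,
$$x^T\tilde Kx\le(1+\epsilon)\,x^TKx,\qquad u_0^T\tilde K^{-1}u_0\le(1+\epsilon)\,x^TKx .$$
Both inequalities are trivial if $u_0=0$.

The value $\tilde{\mathcal Z}$ is the infimum of $\mathcal L(u)+\lambda u^T\tilde K^{-1}u$ over the range of $K$. Taking $u=u_0$ gives $\tilde{\mathcal Z}\le(1+\epsilon)\mathcal Z$.

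Conversely, convexity and the optimality of $x$ give $\mathcal L(u)\ge\mathcal L(u_0)-2\lambda x^T(u-u_0)$ on that range. Also $u^T\tilde K^{-1}u-2x^Tu\ge-x^T\tilde Kx$. Hence
$$\tilde{\mathcal Z}\ge\mathcal L(u_0)+2\lambda x^TKx-\lambda x^T\tilde Kx\ge(1-\epsilon)\mathcal Z .\qquad∎$$

### 5.7 Proof of Corollary 2

On unit vectors the kernel is $e^{-t}\sum_kt^k(z^Tz')^k/k!$. Its truncation at degree $D$ belongs to $\mathcal K_D$. We first show that, on any $d+1$ unit vectors, the full and truncated kernel matrices satisfy
$$(1-\gamma)K\preceq K'\preceq K,\qquad\gamma=\frac{(d+1)t+(d+1)^3}{D}. \tag{12}$$

Work in the span of these vectors, with the Gaussian norm of Section 5.2. In that norm $\partial_i$ is adjoint to multiplication by $x_i$, and $\|x_ig\|^2=\|g\|^2+\|\partial_ig\|^2$. Apply Gram–Schmidt to the distinct functions $e^{\sqrt t\,z_a^Tx}$, obtaining $g_1,g_2,\dots$. Let $\Pi_j$ project onto the span of the first $j$ of them. This span is invariant under $\partial_i$, so
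$$\|\Pi_j\partial_i(I-\Pi_j)\|_F^2=\|x_i\Pi_j\|_F^2-\|\partial_i\Pi_j\|_F^2=j .$$
It follows that $\|\partial_ig_{j+1}\|^2\le t\,z_{j+1,i}^2+j$.

The degree operator is $\sum_ix_i\partial_i$. By the last bound, its compression to the span of the $g_j$ has trace at most $\gamma D$. So every unit function in that span has mass at most $\gamma$ in degrees above $D$. This is (12).

By (12), truncation changes $\mathcal Z$ and $\|y\|_*^2$ by a factor of at most $1/(1-\gamma)$. For predictions, border $M$ by a row and column of kernel values for the query, obtaining $\mathbf M$. Let primes denote truncated quantities. Put $g=(-M^{-1}\kappa_q,\,1)$ and $x'=(M'^{-1}y,\,0)$. Then $g^T\mathbf Mx'=0$ and $g^T\mathbf Mg\le1$, so
$$|f'(q)-f(q)|=|g^T(\mathbf M'-\mathbf M)x'|\le\frac\gamma{1-\gamma}\,\|y\|_* .$$

These estimates apply both before and after selection. Combining them with Theorem 1 at accuracy $\epsilon/2$ proves the corollary. ∎

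### 5.8 Proof of Theorem 3

Let $\omega=c\epsilon^2/D$. Write $q=Up_0+q^\perp$ with $U^Tq^\perp=0$, and put $\beta=\|q^\perp\|$. Let $p_1=U^TSq$ and $\Delta=p_1-p_0$. Then
$$p_0^T\Delta=p_0^T(B-I)p_0+p_0^TU^T(S-I)q^\perp .$$

Apply (10) and Markov's inequality to $q$ and to $q^\perp$. If $p_0\ne0$, also apply Lemma 11 to the stable function $\log p_0^TBp_0$. Except with probability $0.01+e^{-15\ell}$, there is no abort and
$$\|\Delta\|^2\le\omega,\qquad|p_0^T\Delta|\le2\omega+\beta\sqrt\omega .$$

For $t\in[0,1]$, the point $p_t=p_0+t\Delta$ then satisfies $\|p_t\|^2\le1-\beta^2/2+7\omega$. For $k\le D$ we have $k\omega\le1$, and so
$$\Big\|\frac{d}{dt}p_t^{\otimes k}\Big\|^2=k\|p_t\|^{2k-2}\|\Delta\|^2+k(k-1)\|p_t\|^{2k-4}(p_t^T\Delta)^2\lesssim k\omega+k^2\omega\,\beta^2e^{-k\beta^2/2}\lesssim k\omega .$$
Thus $\|p_1^{\otimes k}-p_0^{\otimes k}\|\lesssim\sqrt{D\omega}$.

Let $\tilde x=\tilde M^{-1}y$, $\psi_k=\sum_a\tilde x_az_a^{\otimes k}$ and $\kappa_q=(\kappa(q^Tz_a))_{a\in J}$. Then
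$$\tilde f(q)-f(q)=\sum_kc_k\langle p_1^{\otimes k}-p_0^{\otimes k},\psi_k\rangle+\kappa_q^T(\tilde M^{-1}-M^{-1})y .$$

The second safeguard and (1) give $\tilde M\succeq M/2$. Hence $\sum_kc_k\|\psi_k\|\le(\tilde x^TM\tilde x)^{1/2}\le2\|y\|_*$, and the first term is $O(\sqrt{D\omega})\,\|y\|_*$.

For the second term, note that $\|\kappa_q\|_*\le1$. Apply Lemma 11 to $F_2$ at the two vectors $\kappa_q\pm y/\|y\|_*$, and polarize. Except with probability $2e^{-15\ell}$, the term is $O(\omega)\|y\|_*$. Taking $c$ small proves the theorem. ∎

## 6. LOWER BOUNDS

We now prove Theorem 4. Both examples use a single training document with label $1$, and $\lambda=0$. In both, $\|y\|_*=1$.

### 6.1 Queries in the span

Let $b=\min\{d,\lfloor1/\epsilon\rfloor\}$, and form $\lfloor d/b\rfloor$ groups of $b$ documents. For each pair of documents in a group, create one feature that occurs only in those two, with value $1/\sqrt{b-1}$. Give each leftover document a private feature. There are at least $d(b-1)/4$ pair features.

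Train the linear classifier on one document of a pair, and query the other. The prediction is $1/(b-1)>\epsilon$. If their common feature is dropped, the prediction becomes zero or undefined. So every pair feature must be kept with probability at least $0.9$. This gives $r\ge0.9\,d(b-1)/4$. ∎

### 6.2 Arbitrary queries

Divide the features into $d$ blocks of size $n_0$. Let $z_a$ equal $1/\sqrt{n_0}$ on block $a$ and zero elsewhere. In some block $a$, the expected number of selected features is at most $r/d$. Train on $z_a$ with the kernel $(z^Tz')^D$, so that $f(q)=(q^Tz_a)^D$.

Let $q$ be supported on this block, with independent entries $\pm1/\sqrt{n_0}$, each negative with probability $x/(4D)$. We compare the hypotheses $x=1$ and $x=1+24\epsilon$.

As $n_0\to\infty$, $f(q)$ converges in probability to $(1-x/(2D))^D$. On $[1,3/2]$, the derivative of this function has absolute value at least $1/8$. So the two limits differ by at least $3\epsilon$.

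For large $n_0$, a rule meeting the guarantee therefore identifies each hypothesis with error probability at most $0.11$. By Pinsker's inequality [17], the Kullback–Leibler divergence between the two laws of what it observes is at least $1$.

With $\pi_0=1/(4D)$, each selected feature of the block contributes divergence at most
$$\frac{(24\epsilon\pi_0)^2}{\pi_0(1-\pi_0)}\le\frac{192\,\epsilon^2}{D}.$$
Hence $r\ge Dd/(192\,\epsilon^2)$. ∎

## 7. CONCLUSIONS

The two kinds of query distinguished in [8] have different costs. In the span of the corpus, the degree of a dot-product kernel is almost free, and the error falls like $d/r$. Outside the span, the error falls like $\sqrt{Dd/r}$, and no way of using the selected features does better in the worst case.

Three questions remain. The first is to compute the spaces $\mathcal E_B$ efficiently for large $D$. This would be needed for an empirical evaluation, which we have not attempted. The second is whether the logarithmic factors, which we have not optimized, can be removed. The third is to find conditions on the corpus under which regularization lets an effective dimension replace $d$ for nonlinear kernels.
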